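# Approximate Bayesian Forecasting in Finite-State and Gaussian ARMA Models: How Wrong May the Posterior Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forecasts built on a poor posterior approximation are often indistinguishable from exact Bayesian forecasts. The usual explanation is that both posteriors are consistent. We show that consistency is not sufficient, and determine how large the posterior error may be for one-step-ahead forecasts from $T$ observations, in two correctly specified model classes of fixed order.

i) Consider a finite-state hidden Markov model with a finite alphabet or regular parametric emissions. The approximate and exact predictives merge in probability whenever the Kullback–Leibler divergence of the approximate posterior from the exact one is $o(T)$. This holds at every true parameter in the support of the prior, without identifiability, ergodicity or filter stability.

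ii) Consider a Gaussian vector ARMA model with non-explosive data and a prior that has polynomial mass near the truth. The moving average part may have roots on, but not inside, the unit circle. Here a divergence of $o(T/\log T)$ suffices.

Neither order can be improved. Both results follow from a uniform statement: every parameter value that fits the sample nearly as well as the truth gives nearly the true forecast.

*MSC2020 Subject Classification*: 62F15, 62M20, 62M05, 93E11

## 1 Introduction

Frazier, Maneesoonthorn, Martin and McCabe (2019) proposed approximate Bayesian forecasting (ABF). It averages a model's conditional predictive over a posterior produced by approximate Bayesian computation (ABC). In their experiments the ABC posteriors were far from the exact ones, yet the forecasts nearly coincided. Järvenpää and Corander (2023) and Weerasinghe et al. (2023) develop the method further, and Frazier, Loaiza-Maya and Martin (2023) study its variational counterpart.

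The explanation offered by Frazier et al. (2019, Theorem 1) is that two consistent posteriors give predictives that merge, in the spirit of Blackwell and Dubins (1962). This requires the conditional predictive to be continuous in the parameter uniformly in the sample size. With latent states that is a substantial requirement, because a parameter error enters the filter at every observation.

We address three questions. i) Does Bayesian consistency imply merging? ii) How far may an approximate posterior be from the exact one before its forecasts suffer? iii) Does the answer depend on the filter being stable?

The answer to the first question is no. ABC with the sample mean fails to merge in a first-order moving average model, although its posterior is consistent. For the other two, we replace distance in the parameter space by the *deficit* of a parameter value: the amount by which its log-likelihood falls short of that of the truth. For one-step forecasts in correctly specified models of fixed order, we prove the following.

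- In a finite-state hidden Markov model with a finite alphabet or regular emissions, all parameter values with deficit $o(T)$ simultaneously give asymptotically correct forecasts (Theorem 1). The transition probabilities are unrestricted. In this class consistency does imply merging.
- In a Gaussian vector ARMA model with non-explosive data and no moving average roots inside the unit circle, the squared total variation error is at most $C(\text{deficit}^++\log T)\log T/T$. This holds with high probability for all parameter values at once, and $C$ depends only on the orders and the dimension (Theorem 2).

Under mild conditions on the prior, the tolerable Kullback–Leibler errors in the posterior are therefore $o(T)$ and $o(T/\log T)$. Both orders are sharp.

It is well known that a subexponential likelihood ratio controls forecast errors *on average over time* (Barron, 1987). For general processes it does not control them at individual dates (Ryabko and Hutter, 2008). The mixing-free guarantees of Sharan et al. (2018) and Han et al. (2024) for hidden Markov models average over dates or use specially averaged predictors. For marginally stable linear systems, Tsiamis and Pappas (2023) and Pai and Zheng (2026) bound the cumulative regret of least squares predictors. ABF needs something different: accuracy of the model's own predictive, at the single date $T+1$, for parameter values selected after seeing the data.

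Time-uniform robustness of filters to parameter error is usually derived from forgetting properties. See Le Gland and Oudjane (2004), Chigansky and van Handel (2007), the uniform forgetting bounds of Douc and Moulines (2012), and the perturbation theory of Del Moral and Gerber (2026). Forgetting can fail even with finitely many states (Kaijser, 1975), and it is never uniform over all transition matrices.

The closest antecedents of Theorem 1 keep the dynamics fixed. Chigansky and Liptser (2006) use martingale convergence to show that predictors can be stable when filters are not. Schnorr and Stimm (1972) and Bienvenu et al. (2025) show that the capital of a fixed finite-state gambler on a normal sequence either converges or decays exponentially. We know of no earlier result that is uniform over all well-fitting parameter values in either of our model classes.

Section 2 links posterior error to the deficit. Sections 3 and 4 treat the two model classes, Section 5 gives the counterexamples, and Section 6 concludes. Proofs are in the Appendix.

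## 2 Approximate Posteriors: Fit and Forecasting

The data $\mathbf y=(y_1,\dots,y_T)$ have density $p_{\theta_0}$, a member of a family $\{p_\theta:\theta\in\Theta\}$. Let $P_\theta(\cdot|\mathbf y)$ be the conditional law of $Y_{T+1}$, defined arbitrarily if $p_\theta(\mathbf y)=0$. Let $\Pi$ be the prior and $\Pi_T$ the exact posterior. An *approximate posterior* $Q_T$ is any data-dependent distribution on $\Theta$. The true, exact and approximate predictives are

$$F_{\mathbf y}=P_{\theta_0}(\cdot|\mathbf y),\qquad P_{\mathbf y}=\int P_\theta(\cdot|\mathbf y)\,d\Pi_T,\qquad G_{\mathbf y}=\int P_\theta(\cdot|\mathbf y)\,dQ_T .$$

Two predictives *merge* if $\rho_{TV}\{P,G\}=\sup_E|P(E)-G(E)|$ tends to zero in probability under $\theta_0$.

Define the deficit of $\theta$, the deficit of the prior, and the posterior error by

$$D_T(\theta)=\log\frac{p_{\theta_0}(\mathbf y)}{p_\theta(\mathbf y)},\qquad B_T=\log\frac{p_{\theta_0}(\mathbf y)}{\int p_\theta(\mathbf y)\,d\Pi},\qquad \Delta_T=\mathrm{KL}(Q_T\,\|\,\Pi_T).$$

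Since $d\Pi_T=e^{B_T-D_T}d\Pi$, we have $\int e^{D_T^+}d\Pi_T\le 1+e^{B_T}$. The Donsker–Varadhan inequality, $\int f\,dQ\le \mathrm{KL}(Q\|P)+\log\int e^f dP$, then gives

$$\int D_T^+\,dQ_T\le \Delta_T+B_T^++\log 2. \tag{1}$$

So a moderate posterior error forces most draws from $Q_T$ to fit the sample. It remains to show that they also forecast well.

## 3 ABF in Finite-State Models

### 3.1 The Model

The hidden state $X_t$ takes values in $\{1,\dots,k\}$, and the law of $X_0$ is a row vector $\lambda$. Given the past and $X_{t-1}=i$, the pair $(X_t,Y_t)$ has density $M_\phi(y)_{ij}$ at $(j,y)$, relative to a $\sigma$-finite measure $\nu$ in $y$. Thus $\int M_\phi(y)\mathbf 1\,d\nu=\mathbf 1$ and

$$p_\theta(\mathbf y)=\lambda M_\phi(y_1)\cdots M_\phi(y_T)\mathbf 1,\qquad \theta=(\lambda,\phi).$$

Here $\lambda$ ranges over all probability vectors and $\phi$ over a compact Euclidean set $\Phi$. In this section and its proofs, $\|\cdot\|$ is the maximum absolute row sum, and $m(y)=\|M_{\phi_0}(y)\|$.

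**Assumption 1.** The observation space is Polish, $\nu$ charges every nonempty open set, and $M_\phi(y)$ is jointly continuous. There are a constant $L_0$ and a function $w\ge1$ with $\int wm\,d\nu<\infty$ such that:

1. $\|M_\phi(y)-M_{\phi'}(y)\|\le|\phi-\phi'|e^{w(y)}m(y)$ whenever $m(y)>0$, and $\int\|M_\phi-M_{\phi'}\|\,d\nu\le L_0|\phi-\phi'|$.
2. For each $\tau>0$, every $\phi^*\in\Phi$ has a neighbourhood on which $M_\phi(y)\ge e^{-\tau w(y)}M_{\phi^*}(y)$ entrywise, for all $y$.

On a finite alphabet this is no restriction: take $\phi$ to be the list of all matrix entries and $w$ a large constant. The assumption also holds for $M_\phi(y)_{ij}=a_{ij}g_j(y)$, with an arbitrary stochastic matrix $(a_{ij})$, in two standard cases:

- Gaussian $g_j$ with means and log-variances in a compact set, taking $w=C(1+y^2)$;
- Poisson $g_j$ with log-means in a compact set, taking $w=C(1+y)$.

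The chain may be periodic or reducible, and $k$ may exceed the number of states needed.

### 3.2 Merging of Approximate and Exact Predictives

**Theorem 1.** *Under Assumption 1, the following hold for every $\theta_0\in\Theta$.*

*(i) For every positive sequence $c_T=o(T)$,*
$$\sup_{\theta:\,D_T(\theta)<c_T}\rho_{TV}\{P_\theta(\cdot|\mathbf y),F_{\mathbf y}\}=o_{\mathbb P}(1).$$

*(ii) There is $\gamma>0$, depending on $\theta_0$, such that for every positive $\varepsilon_T\to0$,*
$$\sup_{|\theta-\theta_0|<\varepsilon_T}\rho_{TV}\{P_\theta(\cdot|\mathbf y),F_{\mathbf y}\}=O_{\mathbb P}(\varepsilon_T+e^{-\gamma T}).$$

The corresponding statement for the filter is false. Take two equally likely states that are never left, each emitting fair coin tosses. Moving the two head probabilities to $1/2\pm T^{-1/3}$ makes the filtered log-odds of order $T^{1/6}$, while the true log-odds remain zero. Theorem 1 says that such errors about the state do not reach the forecast.

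Let $\Theta_0$ be the compact set of parameter values that give the observed process the same law as $\theta_0$.

**Corollary 1.** *Let Assumption 1 hold and let the support of $\Pi$ meet $\Theta_0$. Then $P_{\mathbf y}$ merges with $F_{\mathbf y}$. Moreover, $G_{\mathbf y}$ merges with both under either of the following conditions:*

*(a) $\Delta_T=o_{\mathbb P}(T)$;*

*(b) $Q_T(U)\to1$ in probability for every neighbourhood $U$ of $\Theta_0$.*

Condition (a) allows the two posteriors to be asymptotically mutually singular. Condition (b) establishes the merging claim of Frazier et al. (2019) for this class, without requiring identification. As a result, a single choice of ABC summaries works for every stationary irreducible model with $k$ states on a given finite alphabet.

**Corollary 2.** *Let the alphabet be finite and let $\theta_0$ lie in the support of $\Pi$. Suppose that $\theta_0$ and $\Pi$-almost every $\theta$ have an irreducible hidden chain started in its stationary law. Let $\eta$ be the vector of empirical frequencies of words of length $2k$. Let $Q_T$ be the ABC posterior: the law of $\theta\sim\Pi$ given $|\eta(\mathbf z)-\eta(\mathbf y)|\le\varepsilon_T$, where $\mathbf z\sim p_\theta$. There is a sequence $\varepsilon_T^0\to0$, depending on $\Pi$ and $\theta_0$, such that $G_{\mathbf y}$ and $P_{\mathbf y}$ merge whenever $\varepsilon_T^0\le\varepsilon_T\to0$.*

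## 4 ABF in Gaussian ARMA Models

We now take $y_t\in\mathbb R^\ell$ and consider the usual reduced form of a linear Gaussian state space model,

$$a(L)y_t=\mu+u_t+b(L)e_t,\qquad e_t\sim i.i.d.\ N(0,\Omega),\qquad t\ge1. \tag{2}$$

Here $L$ is the lag operator and $y_t=e_t=0$ for $t\le0$. The matrix polynomials $a$ and $b$ have degrees at most $p$ and $q$, with $a(0)=b(0)=I$. The vectors $u_t$ vanish for $t>\max(p,q)$ and absorb arbitrary presample values.

The parameter is $\theta=(a,b,\mu,u,\Omega)$. The set $\Theta$ contains all values for which $\Omega$ is positive definite and $\det b(z)\ne0$ for $|z|<1$. It is not compact, and it includes unit roots and common factors.

**Theorem 2.** *There is a constant $C$, depending only on $(\ell,p,q)$, with the following property. Let $T\ge2$, and let $\theta_0\in\Theta$ satisfy $\det a_0(z)\neq0$ for $|z|<1$. With probability at least $1-C/T$,*

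$$\rho_{TV}^2\{P_\theta(\cdot|\mathbf y),F_{\mathbf y}\}\le C\,\frac{\log T}{T}\,\{D_T^+(\theta)+\log T\}\quad\text{for all }\theta\in\Theta, \tag{3}$$

*and, for every prior and approximate posterior,*

$$\rho_{TV}^2\{P_{\mathbf y},G_{\mathbf y}\}\le C\,\frac{\log T}{T}\,\{\Delta_T+B_T^++\log T\}. \tag{4}$$

*Suppose also that $\Pi(|\theta-\theta_0|\le\varepsilon)\ge\varepsilon^{\alpha}$ for some $\alpha$ and all small $\varepsilon$. Then $B_T^+=O_{\mathbb P}(\log T)$, and $P_{\mathbf y}$, $G_{\mathbf y}$ and $F_{\mathbf y}$ merge whenever $\Delta_T=o_{\mathbb P}(T/\log T)$.*

The constant does not deteriorate as roots approach the unit circle. Integrated, cointegrated, overdifferenced and overfitted models are therefore covered by one bound.

Random initial conditions can be included by placing their law in the prior. If $Q_T$ treats them exactly given the other parameters, as ABF does with latent states, then $\Delta_T$ is the divergence for the static parameters alone.

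The bound (3) can also be used without knowing $\theta_0$. The deficit is at most the gap between the maximized log-likelihood and $\log p_\theta(\mathbf y)$, and the filter that produces the forecast also returns $p_\theta(\mathbf y)$.

## 5 Limits of Merging

### 5.1 Example: Moving Average Model with Unknown Mean

Let $y_t=\mu+e_t-e_{t-1}$, with $e_0=0$ and standard normal errors. The prior on $\mu$ is uniform on $[-1,1]$, and $\mu_0=0$.

**Proposition 1.** *In this model, let $Q_T$ be the ABC posterior based on the sample mean, with any tolerance $\varepsilon_T\to0$. Both $Q_T$ and $\Pi_T$ are consistent, but $\rho_{TV}\{P_{\mathbf y},G_{\mathbf y}\}>0.12$ with probability tending to one.*

The likelihood is positive and finite, and $\mu$ is identified. Hence the assumptions of Theorem 1 in the arXiv version of Frazier et al. (2019) all hold, and that theorem needs a further hypothesis. Its proof applies consistency to the set of parameter values with accurate forecasts. That set depends on $T$, and here it shrinks at rate $1/T$. Their numerical moving average example has a strictly invertible truth and is not contradicted.

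### 5.2 Example: Sharpness of the Two Thresholds

**Proposition 2.** *Fix $c>0$. In each case below there is an approximate posterior such that, with probability tending to one, the stated bound holds and $\rho_{TV}\{P_{\mathbf y},G_{\mathbf y}\}$ exceeds a positive constant.*

*(i) For i.i.d. Bernoulli$(1/2)$ data and a uniform prior, $\Delta_T\le cT$.*

*(ii) Let $y_t=e_t+\theta_1e_{t-1}+\theta_2e_{t-2}$, with standard normal errors, zero presample values and $\theta_0=(0,1)$. For the uniform prior on the closed invertibility triangle, $\Delta_T\le cT/\log T$. In this case $Q_T$ can also be taken consistent.*

The logarithmic gap between the two classes is therefore real. A moving average filter can resonate at many nearby frequencies. Among filters that fit about equally well, one has an unusually large error at the final date.

## 6 Discussion

In the two classes studied here, an approximate posterior forecasts well as soon as its draws fit the sample to the stated order. This permits a Kullback–Leibler error that grows almost linearly in $T$, and so explains how very different posteriors can give nearly identical forecasts. Consistency suffices in finite-state models because there it implies good fit. At a moving average unit root it need not.

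The results assume correct specification, a fixed model order and exact evaluation of the conditional predictive. Theorem 1 is pointwise in $\theta_0$, and its first part gives no rate. We do not know whether it has a uniform finite-sample form like Theorem 2. Nonlinear models with continuous states, including stochastic volatility, are not covered.

## A Proofs

### A.1 Lemmas for Finite-State Models

Fix a closed irreducible class $\mathcal C$ of the true hidden chain, and let $\pi_{\min}>0$ be its smallest stationary probability. In this subsection $(X_t,Y_t)_{t\in\mathbb Z}$ is the stationary ergodic process on $\mathcal C$, and $p_{\mathcal C}$ denotes its observation densities.

Let $\pi_t$ be the law of $X_t$ given $\mathcal F_t=\sigma(Y_s:s\le t)$, and put $p_t=\pi_{t-1}M_{\phi_0}(Y_t)\mathbf 1$. Almost surely $0<p_t\le m(Y_t)$ and $\pi_t=\pi_{t-1}M_{\phi_0}(Y_t)/p_t$. Define

$$\kappa_t=(1+\operatorname{diam}\Phi)\,e^{w(Y_t)}m(Y_t)/p_t\ \ge1 .$$

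We have $\mathbb E[m(Y_t)/p_t]\le\int m\,d\nu\le k$ and $\bar w:=\mathbb Ew(Y_t)<\infty$, so $\mathbb E\log\kappa_t<\infty$. By Assumption 1, for all $\phi,\phi'$,

$$\|M_\phi(Y_t)\|/p_t\le\kappa_t,\qquad \|M_\phi(Y_t)-M_{\phi'}(Y_t)\|/p_t\le|\phi-\phi'|\kappa_t. \tag{5}$$

For an arbitrary $\phi^*\in\Phi$, form the $2k\times2k$ block diagonal matrix $N(y)=M_{\phi^*}(y)\oplus M_{\phi_0}(y)$. Let $V=V(\phi^*)$ be the span of all vectors $N(y_1)\cdots N(y_j)\mathbf 1$, $j\ge0$. For a measurable set $E$ of words of length $j$, put

$$f_E=\int_EN(y_1)\cdots N(y_j)\mathbf 1\,d\nu^{j}.$$

These vectors lie in $V$ and have entries in $[0,1]$. They also span $V$. Indeed, a row vector that annihilates them all annihilates the integrands almost everywhere, and hence everywhere by continuity.

Write $N_t=N(Y_t)/p_t$ and $N_{s:t}=N_s\cdots N_t$. The row vector $\bar\pi_t=(0,\pi_t)$ satisfies $\bar\pi_{t-1}N_t=\bar\pi_t$. Consequently the matrices

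$$H_{s,t}=N_{s+1:t}\,(I-\mathbf 1\bar\pi_t),\qquad s\le t,$$

preserve $V$ and satisfy $H_{s,t}H_{t,u}=H_{s,u}$. On $V$ they measure the effect of the state at time $s$ on forecast errors at time $t$.

**Lemma 1.** *The set $\Phi$ is a countable union of sets $\Phi'$, each having a constant $\gamma_0>0$ and a stationary array $\Gamma_{s,t}$ with the following properties. First,*

$$\|H_{s,t}f\|\le\Gamma_{s,t}\|f\|\quad\text{for all }\phi^*\in\Phi',\ f\in V(\phi^*).$$

*Second, almost surely both $n^{-1}\log\Gamma_{0,n}$ and $n^{-1}\log\Gamma_{-n,0}$ have upper limit at most $-\gamma_0$.*

**Proof.** Fix $\phi^*$ and $i\le 2k$. The likelihood ratio $\mathcal L_n=(N_{1:n}\mathbf 1)_i$ is a nonnegative supermartingale with $\mathcal L_0=1$, so it converges almost surely.

Let $E$ be a set of words of length $j$. The entry $(H_{0,n}f_E)_i$ is $\mathcal L_n$ times the difference of two conditional probabilities of $\{Y_{n+1:n+j}\in E\}$. One is computed from initial state $i$ under $N$, and the other is the true one. When $\mathcal L_n>0$, the ratio of their densities is $\mathcal L_{n+j}/\mathcal L_n$. Bounding the difference by total variation gives

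$$|(H_{0,n}f_E)_i|\le\mathbb E[(\mathcal L_n-\mathcal L_{n+j})^+\mid\mathcal F_n].$$

On $\{\mathcal L_n\le x\}$ the right side tends to zero in mean, by bounded convergence. Also $\mathbb P(\mathcal L_n>x)\le1/x$. Thus the entry tends to zero in probability.

Let $R=R(\phi^*)$ be the orthogonal projection onto $V$. Its columns are finite combinations of vectors $f_E$, so $\|H_{0,n}R\|\to0$ in probability. Moreover,

$$\|H_{0,n}R\|\le2\sqrt{2k}\,\|N_{1:n}\|,\qquad \mathbb E\|N_{1:n}\|\le2k.$$

Hence $\mathbb E\|H_{0,n}R\|^{1/2}\to0$ by uniform integrability. By Jensen's inequality, $\mathbb E\log\|H_{0,n}R\|<0$ for some $n$.

The map $\phi^*\mapsto R(\phi^*)$ need not be continuous. However, its graph is a separable metric space, and $\|H_{s,t}R\|$ is continuous on the graph. Let $\Gamma_{s,t}$ be its supremum over an open ball of the graph centred at the given point.

We have $\Gamma_{0,n}\le2\sqrt{2k}\,\kappa_1\cdots\kappa_n$. Monotone convergence therefore gives $\mathbb E\log\Gamma_{0,n}<0$ for a small enough ball. Countably many such balls cover the graph, and their projections onto $\Phi$ are the sets $\Phi'$.

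Finally, $H_{s,u}R=(H_{s,t}R)(H_{t,u}R)$, so $\Gamma$ is submultiplicative. Kingman's subadditive ergodic theorem, applied to the shift and to its inverse, shows that both limits equal $\inf_n n^{-1}\mathbb E\log\Gamma_{0,n}\in[-\infty,0)$. ∎

The next lemma extends this contraction to nearby dynamics. Its central step is a Lasota–Yorke type inequality that survives perturbation, an idea familiar from Keller and Liverani (1999). It is essential that the null set does not depend on $\phi^*$.

**Lemma 2.** *Every $\phi^*\in\Phi$ has a nonrandom neighbourhood $U$ and a nonrandom $\gamma>0$ with the following property. Outside one null set, common to all $\phi^*$, there is a finite random $K=K(\phi^*)$ such that*

$$\rho_{TV}\{P_\theta(\cdot|Y_{-T+1:0}),\mathbb P(Y_1\in\cdot\,|\mathcal F_0)\}\le K\left\{|\phi-\phi^*|+e^{-\gamma T}\frac{p_{\mathcal C}(Y_{-T+1:0})}{p_\theta(Y_{-T+1:0})}\right\}$$

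*for all $T\ge1$ and all $\theta=(\lambda,\phi)$ with $\phi\in U$ and positive likelihood.*

**Proof.** Fix a set $\Phi'$ from Lemma 1 that contains $\phi^*$. Below, $K$ is a finite random variable that may change from line to line. Both $K$ and the null sets depend on $\phi^*$ only through $\Phi'$. Since there are countably many sets $\Phi'$, one null set suffices.

*Step 1: choice of constants.* For an integer $n\ge1$ and $r_0>0$, define

$$\Lambda_s=\kappa_{s+1}\cdots\kappa_{s+n},\qquad \delta_s=\sum_{j\ge n}\Gamma_{s,s+j}\kappa_{s+j+1},\qquad \zeta_s=\min\{\delta_s+r_0n\Lambda_s,\ \Lambda_s\}.$$

Since $\log\kappa_j=o(|j|)$ almost surely, Lemma 1 gives $\limsup_n n^{-1}\log\delta_0\le-\gamma_0$. The variables $n^{-1}\log\Lambda_0$ converge almost surely and in $L^1$. Fatou's lemma therefore gives $\mathbb E\log\min(\delta_0,\Lambda_0)<0$ for some $n$.

Fix this $n$. By monotone convergence, fix $r_0>0$ with $\mathbb E\log\zeta_0<0$. The variable $\log\zeta_0$ is integrable, because $\min(r_0n,1)\le\zeta_0\le\Lambda_0$. Put

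$$\gamma_1=\min\{\gamma_0/2,\ -n^{-1}\mathbb E\log\zeta_0\},\qquad \tau=\gamma_1/8.$$

By Birkhoff's theorem, the backward averages of $\log\zeta_s$ converge along each residue class modulo $n$. The mean of the $n$ limits is $\mathbb E\log\zeta_0$. Some class $\mathcal I$, possibly random, thus has limit at most $\mathbb E\log\zeta_0$. Hence

$$\prod_{u\in\mathcal I,\ s\le u<t}\zeta_u\le Ke^{-\gamma_1(t-s)+\tau|s|},\qquad s\le t\le0. \tag{6}$$

Likewise, for $s\le0$,

$$\Gamma_{s,0}\le Ke^{-\gamma_1|s|},\qquad \Lambda_s\le Ke^{\tau|s|},\qquad \sum_{u=s+1}^0w(Y_u)\le K+2\bar w|s|. \tag{7}$$

Choose $U$ so that, on $U$, we have $|\phi-\phi^*|\le r_0$ and Assumption 1(2) holds with $\tau/(2\bar w)$ in place of $\tau$.

*Step 2: the likelihood ratio cannot have fallen sharply.* Put $A_t=M_{\phi^*}(Y_t)/p_t$ and $\tilde A_t=M_\phi(Y_t)/p_t$. For $-T\le s\le0$, define

$$\alpha_s=\lambda\tilde A_{-T+1:s},\qquad Z_s=\alpha_s\mathbf 1,\qquad Z_s^*=\alpha_sA_{s+1:0}\mathbf 1 .$$

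Thus $Z_s^*$ is the final likelihood ratio obtained by switching from $\phi$ to $\phi^*$ at time $s$. All entries are nonnegative, so Assumption 1(2) and (7) give

$$Z_s^*\le Ke^{\tau|s|}Z_0. \tag{8}$$

Since $\bar\pi_tN_{t+1}\mathbf 1=1$,

$$N_{s+1:t+1}\mathbf 1-N_{s+1:t}\mathbf 1=H_{s,t}N_{t+1}\mathbf 1 .$$

The vector $N_{t+1}\mathbf 1$ lies in $V$, so the right side has norm at most $\Gamma_{s,t}\kappa_{t+1}$. Summing over $t$ gives $\|A_{s+1:s+n}\mathbf 1-A_{s+1:0}\mathbf 1\|\le\delta_s$ whenever $s+n\le0$.

By (5) and telescoping, $\|\tilde A_{s+1:s+n}-A_{s+1:s+n}\|\le r_0n\Lambda_s$. Also $Z_{s+n}\le\Lambda_sZ_s$. Together these bounds give

$$Z_{s+n}\le Z_s^*+\zeta_sZ_s,\qquad -T\le s\le -n. \tag{9}$$

Iterate (9) along $\mathcal I$, starting from its first point $s_0\ge-T$, where $Z_{s_0}\le\Lambda_{-T}\le Ke^{\tau T}$. By (6) and (8), for $t\in\mathcal I\cap[-T,0]$,

$$Z_t\le KZ_0\sum_{s<t}e^{2\tau|s|-\gamma_1(t-s)}+Ke^{2\tau T-\gamma_1(T-|t|)}.$$

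The sum is at most a constant times $e^{2\tau|t|}$. Any other time is reached from the preceding point of $\mathcal I$, or from $-T$, at the cost of one factor $\Lambda$. Therefore

$$Z_t\le K\left\{Z_0e^{3\tau|t|}+e^{3\tau T-\gamma_1(T-|t|)}\right\},\qquad -T\le t\le0. \tag{10}$$

*Step 3: the forecast.* Telescoping gives

$$\alpha_0=\lambda A_{-T+1:0}+\sum_{t=-T+1}^0\alpha_{t-1}(\tilde A_t-A_t)A_{t+1:0}.$$

Let $E$ be a set of single observations. Pad these row vectors with $k$ zeros and multiply by $(I-\mathbf 1\bar\pi_0)f_E$. Lemma 1 and (5) give

$$\left|\alpha_0\!\int_EM_{\phi^*}\mathbf 1\,d\nu-Z_0\,\mathbb P(Y_1\in E|\mathcal F_0)\right|\le\Gamma_{-T,0}+|\phi-\phi^*|\sum_{t=-T+1}^0Z_{t-1}\kappa_t\Gamma_{t,0}.$$

By (7) and (10), the right side is at most $K\{|\phi-\phi^*|Z_0+Te^{-\gamma_1T/2}\}$.

Divide by $Z_0$. Replacing $M_{\phi^*}$ by $M_\phi$ in the integral then costs at most $L_0|\phi-\phi^*|$. Finally, $\pi_{-T}$ is supported on $\mathcal C$, so $\prod_{t=-T+1}^0p_t\le p_{\mathcal C}(Y_{-T+1:0})/\pi_{\min}$. Hence $Z_0\ge\pi_{\min}p_\theta/p_{\mathcal C}$, and the lemma follows with $\gamma=\gamma_1/4$. ∎

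### A.2 Theorem 1

**Proof.** *The stationary case.* Work in the setting of Section A.1. Let $\mathcal R_T$ be the total variation diameter of the set of forecasts from all $\theta$ with $p_\theta>e^{-c_T}p_{\mathcal C}$, on a sample of length $T$. It is measurable, since this parameter set is open and the forecast is continuous on it.

Evaluate $\mathcal R_T$ on $Y_{-T+1:0}$, at an outcome outside the null set of Lemma 2. Suppose it does not tend to zero. Then, along a subsequence, there are admissible $\theta_T$ whose forecasts stay away from $\mathbb P(Y_1\in\cdot\,|\mathcal F_0)$. By compactness we may assume that $\phi_T\to\phi^*$. Lemma 2 at this $\phi^*$ bounds the error by

$$K\{|\phi_T-\phi^*|+e^{-\gamma T+c_T}\}\to0,$$

a contradiction. Thus $\mathcal R_T(Y_{-T+1:0})\to0$ almost surely. By stationarity, $\mathcal R_T(Y_{1:T})\to0$ in probability.

If the parameter set is further restricted to $|\phi-\phi_0|<\varepsilon_T$, apply Lemma 2 at $\phi_0$. The diameter is then $O_{\mathbb P}(\varepsilon_T+e^{-\gamma T/2})$.

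*Part (i).* Let $\theta_0$ be arbitrary, and fix an integer $t_0$ and a closed irreducible class $\mathcal C$. By Markov's inequality,

$$p_{\theta_0}(\mathbf y)\ge T^{-1}p_{\theta_0}(y_{1:t_0})\,p_{\mathcal C}(y_{t_0+1:T})$$

with probability at least $1-1/T$. Also $\sup_\theta p_\theta(y_{1:t_0})<\infty$.

For each $\theta$ of positive likelihood, define $\theta'$ by replacing $\lambda$ with the filter of $\theta$ at time $t_0$. The forecast of $\theta'$ from $y_{t_0+1:T}$ equals that of $\theta$ from $\mathbf y$. With probability tending to one, every $\theta$ with $D_T(\theta)<c_T$ satisfies

$$p_{\theta'}(y_{t_0+1:T})>e^{-c_T}T^{-2}p_{\mathcal C}(y_{t_0+1:T}).$$

This includes $\theta_0$. The supremum in (i) is then at most $\mathcal R_{T-t_0}(y_{t_0+1:T})$, formed with the sequence $c_T+2\log T$.

Restricted to $\{X_{t_0}\in\mathcal C\}$, the law of $(Y_t)_{t>t_0}$ is at most $1/\pi_{\min}$ times the stationary law. So the supremum tends to zero in probability on this event. There are finitely many closed classes, and the probability that $X_{t_0}$ lies in one of them tends to one as $t_0\to\infty$.

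*Part (ii).* Near any $\theta^*\in\Theta_0$ we have $\lambda\ge\lambda^*/2$. By Assumption 1(2), for each $\tau>0$ there is therefore an open $U_\tau\supset\Theta_0$ with

$$\sup_{\theta\in U_\tau}D_T(\theta)\le\log2+\tau\sum_{t=1}^Tw(y_t). \tag{11}$$

Moreover, $\mathbb Ew(Y_t)\le\int wm\,d\nu$ for all $t$. Hence the deficits on $\{|\theta-\theta_0|<\varepsilon_T\}$ are below some $c_T=o(T)$, with probability tending to one. Repeat the proof of (i) with the restricted diameter, and take the smallest exponent over the closed classes. ∎

### A.3 Corollaries 1 and 2

**Proof of Corollary 1.** Suppose that

$$Q_T(D_T\ge cT)\to0\text{ in probability, for every }c>0. \tag{12}$$

A diagonal argument gives $c_T=o(T)$ with $Q_T(D_T\ge c_T)\to0$ in probability. Theorem 1(i) and convexity of total variation then show that $G_{\mathbf y}$ merges with $F_{\mathbf y}$.

Under (b), (12) follows from (11) and Markov's inequality, on letting $\tau\downarrow0$.

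Since $\Pi(U_\tau)>0$, (11) also gives $B_T^+=o_{\mathbb P}(T)$. Under (a), (12) therefore follows from (1). The choice $Q_T=\Pi_T$ satisfies (a), which covers $P_{\mathbf y}$. ∎

**Proof of Corollary 2.** Let $\beta(\theta)$ be the law of the first $2k$ observations, and put $\beta_0=\beta(\theta_0)$. We use the classical fact that $\beta(\theta)=\beta_0$ implies $\theta\in\Theta_0$. To see it, note that the spans generated by words of length at most $j$ increase strictly until they equal $V\subset\mathbb R^{2k}$. So $(\lambda,-\lambda_0)$ annihilates $V$ as soon as it annihilates the words of length at most $2k$.

For $\varepsilon>0$, define

$$v(\varepsilon)=\Pi(|\beta-\beta_0|\le\varepsilon/3)>0,\qquad \alpha_T(\varepsilon)=\Pr(|\eta(\mathbf z)-\beta(\theta)|>\varepsilon/3),$$

where $\theta\sim\Pi$ and $\mathbf z\sim p_\theta$. The ergodic theorem gives $\alpha_T(\varepsilon)\to0$ for fixed $\varepsilon$. Choose $\varepsilon_T^0\to0$ so slowly that $\alpha_T(\varepsilon_T^0)/v(\varepsilon_T^0)\to0$, and that $|\eta(\mathbf y)-\beta_0|\le\varepsilon_T^0/3$ with probability tending to one. On the latter event, the triangle inequality gives

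$$Q_T(|\beta-\beta_0|>2\varepsilon_T)\le\frac{\alpha_T(\varepsilon_T^0)}{v(\varepsilon_T^0)-\alpha_T(\varepsilon_T^0)}\to0 .$$

Since $\beta$ is continuous and $\Theta$ is compact, condition (b) of Corollary 1 holds. ∎

### A.4 Lemmas for Gaussian ARMA Models

Let $\mathcal G_r$ be the set of real polynomials $g(z)=\prod_{i=1}^r(1-\lambda_iz)$ with complex $|\lambda_i|\le1$. Below, $C$ denotes constants depending only on $r$ and $\ell$. We may assume that $T$ exceeds such a constant, since otherwise the probability bounds are vacuous.

The first lemma is an inequality of Turán type. Averaging over step sizes is used in a similar way by Chen et al. (2016).

**Lemma 3.** *Let $g\in\mathcal G_r$ and $n\ge r$. If $g(L)x_j=0$ for $r<j\le n+1$, then*

$$x_{n+1}^2\le\frac{2r^24^r}{n}\sum_{j=1}^nx_j^2 .$$

**Proof.** For $1\le s\le n/r$, the polynomial $g_s(z)=\prod_i(1-\lambda_i^sz^s)$ is $g$ times a polynomial of degree at most $r(s-1)$. Hence $g_s(L)x_{n+1}=0$. The absolute coefficients of $g_s$ sum to at most $2^r$, so

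$$x_{n+1}^2\le4^r\sum_{i=1}^rx_{n+1-is}^2.$$

Sum over $s$. Each index occurs at most $r$ times, and $\lfloor n/r\rfloor\ge n/(2r)$. ∎

Let $\xi_t$, $t\ge1$, be i.i.d. $N(0,I_\ell)$, and put $\xi_t=0$ for $t\le0$. Let $\mathcal D$ be the family of real sequences $d$ that vanish for $t\le0$ and satisfy

$$g(L)d_t=\sum_{i=1}^rf_i'\xi_{t-i}+h_t,\qquad t\ge1, \tag{13}$$

for some $g\in\mathcal G_r$, vectors $f_i\in\mathbb R^\ell$, and numbers $h_t$ that vanish for $t>r$. Write $S=\sum_{t=1}^Td_t^2$.

**Lemma 4.** *With probability at least $1-C/T$, every $d\in\mathcal D$ satisfies*

$$d_{T+1}^2\le C\,\frac{\log T}{T}\,S,\qquad \Big|\sum_{t=1}^T\xi_td_t\Big|^2\le CS\log T. \tag{14}$$

**Proof.** We use the block small-ball method of Simchowitz et al. (2018) and the method of mixtures of de la Peña et al. (2004).

*Step 1: fixed coefficients.* Fix $(g,f,h)$. Let $x=A\log T$, with $A\ge2$ to be chosen in Step 2. Put $J=\lceil288x\rceil$ and $n=\lfloor T/J\rfloor$, so that $n\ge2r+2$ for large $T$.

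Let $\psi_i$ be the coefficients of $\sum_if_iz^i/g(z)$. Given $\xi_1,\dots,\xi_s$, decompose

$$d_{s+j}=\bar d_j+I_j,\qquad I_j=\sum_{i=1}^{j-1}\psi_i'\xi_{s+j-i},$$

where $\bar d_j$ is the conditional mean. The variance of $I_j$ is $v_j=\sum_{i<j}|\psi_i|^2$. Put $\mathcal V=\sum_{j\le n}v_j$.

Lemma 3, applied to each coordinate of $\psi$, gives $v_{j+1}\le\{1+C/(j-1)\}v_j$ for $j>r$. Hence

$$v_{n+1}\le Cv_{\lceil n/2\rceil}\le C\mathcal V/n. \tag{15}$$

The block sum $\sum_{j\le n}d_{s+j}^2$ has conditional mean at least $\mathcal V$. It is a sum of squares of conditionally Gaussian variables, so its conditional second moment is at most three times its squared conditional mean. By the Paley–Zygmund inequality, it is at least $\mathcal V/2$ with conditional probability at least $1/12$.

Apply this to $J$ successive blocks. Comparison with a binomial variable and Hoeffding's inequality give

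$$S\ge J\mathcal V/48, \tag{16}$$

except with probability $e^{-J/288}\le e^{-x}$.

Now take $s=T-n$. Except with probability $e^{-x}$, we have $I_j^2\le4xv_j$ for all $j\le n+1$. By (13), $g(L)\bar d_j=0$ for $j>r$. Lemma 3, (15) and (16) then give

$$d_{T+1}^2\le\frac Cn\sum_{j\le n}\bar d_j^{\,2}+2I_{n+1}^2\le\frac Cn(S+x\mathcal V)\le\frac{Cx}{T}S. \tag{17}$$

Next let $\mathcal M$ be a coordinate of $\sum_{t\le T}\xi_td_t$. Since $d_t$ is predictable, $\mathbb E\exp(u\mathcal M-u^2S/2)=1$ for every real $u$. Integrate over $u\sim N(0,1)$ and apply Markov's inequality. Except with probability $e^{-x}$,

$$\mathcal M^2\le(1+S)\{2x+\log(1+S)\}. \tag{18}$$

*Step 2: all coefficients.* Both inequalities in (14) are homogeneous, so normalize $|f|^2+|h|^2=1$. Let $\mathcal E$ be the event that $\max_{t\le T}|\xi_t|^2\le C\log T$ and

$$\sum_{t=r+1}^T\Big(\sum_if_i'\xi_{t-i}\Big)^2\ge\frac T2|f|^2\quad\text{for all }f.$$

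Gaussian tail bounds, and Chebyshev's inequality for the entries of the sample covariance matrix, give $\mathbb P(\mathcal E)\ge1-C/T$.

We have $\sum_{t\le T}(g(L)d_t)^2\le4^rS$. On $\mathcal E$, the terms with $t>r$ give $|f|^2\le CS/T$. The terms with $t\le r$ then give $|h|^2\le CS$. Thus $S\ge1/C$ for every normalized sequence.

The $j$th coefficient of $1/g$ is at most $(j+1)^r$ in absolute value, and $1/g-1/\tilde g=(\tilde g-g)/(g\tilde g)$. On $\mathcal E$, the map $(g,f,h)\mapsto(d_1,\dots,d_{T+1})$ is therefore bounded by $T^{C_1}$ and is $T^{C_1}$-Lipschitz, for some $C_1=C_1(r,\ell)$.

The normalized coefficient set is bounded and has fixed dimension. It thus has a $T^{-C_1-2}$-net with at most $T^{C_2}$ points. Take $A=C_2+2$. With probability at least $1-C/T$, (17) and (18) hold at every net point. Since $1/C\le S\le T^{2C_1}$ on $\mathcal E$, this gives (14) on the net.

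Every normalized sequence is within Euclidean distance $T^{-2}$ of a net sequence. The bound $S\ge1/C$ absorbs this error in both inequalities. ∎

### A.5 Theorem 2

**Proof.** A linear change of the observations leaves the statement unchanged, so assume $\Omega_0=I$. Let $\xi_t$ be the true errors, and let $e_t(\theta)$ be the residuals defined by (2). Put $d_t=e_t(\theta)-\xi_t$. This is the true conditional mean of $y_t$ minus its conditional mean under $\theta$.

In terms of formal generating functions,

$$d=b^{-1}\Big[(aa_0^{-1}b_0-b)\,\xi+aa_0^{-1}\Big(\frac{\mu_0z}{1-z}+u_0\Big)-\Big(\frac{\mu z}{1-z}+u\Big)\Big],$$

where $u$ and $u_0$ are the polynomials of presample terms under $\theta$ and $\theta_0$.

Multiplication by $g=(1-z)\det a_0\det b$ clears all denominators. The resulting polynomials vanish at $z=0$ and have degree at most some $r=r(\ell,p,q)$. The root conditions give $g\in\mathcal G_r$. Hence $v'd\in\mathcal D$ for every $\theta\in\Theta$ and every $v\in\mathbb R^\ell$.

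Define the matrices

$$\mathbf S=\sum_{t\le T}d_td_t',\qquad W_0=\sum_{t\le T}\xi_t\xi_t',\qquad W=\sum_{t\le T}(\xi_t+d_t)(\xi_t+d_t)'.$$

Work on the event of Lemma 4, intersected with $\{\|W_0/T-I\|^2\le C\log T/T\}$. This event has probability at least $1-C/T$. Applying (14) to each $v'd$ gives

$$|d_{T+1}|^2\le C\frac{\log T}{T}\operatorname{tr}\mathbf S,\qquad W\succeq W_0+\tfrac12\mathbf S-(C\log T)I. \tag{19}$$

Let $\mathcal J(A)=\operatorname{tr}A-\ell-\log\det A$, which is nonnegative when $A$ has positive eigenvalues. Then

$$\begin{aligned}2D_T(\theta)&=T\log\det\Omega+\operatorname{tr}(\Omega^{-1}W)-\operatorname{tr}W_0\\&=T\mathcal J(\Omega^{-1}W/T)+T\log\det(W_0^{-1}W)-T\mathcal J(W_0/T).\end{aligned} \tag{20}$$

Put $\chi=\{D_T^+(\theta)+\log T\}/T$. We may assume that $\chi$ is below a small constant, since otherwise (3) is trivial. As $\mathcal J(W_0/T)\le C\chi$, (20) gives

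$$\mathcal J(\Omega^{-1}W/T)+\log\det(W_0^{-1}W)\le C\chi .$$

By (19), every eigenvalue of $W_0^{-1}W$ is at least $1-C\chi$. The last display then shows that every eigenvalue is also at most $1+C\chi$, and that $\mathcal J(\Omega^{-1}W/T)\le C\chi$.

The eigenvalue bound and (19) give $\operatorname{tr}\mathbf S\le CT\chi$. The bound on $\mathcal J$, together with $\|W/T-I\|^2\le C\chi$, gives $\|\Omega-I\|^2\le C\chi$. Pinsker's inequality for the two Gaussian forecasts now yields

$$\rho_{TV}^2\{P_\theta(\cdot|\mathbf y),F_{\mathbf y}\}\le C(|d_{T+1}|^2+\|\Omega-I\|^2)\le C\chi\log T,$$

which is (3).

Integrate (3) against $Q_T$ and against $\Pi_T$, using convexity and (1). This bounds the squared distances of both $G_{\mathbf y}$ and $P_{\mathbf y}$ from $F_{\mathbf y}$ by the right side of (4). The triangle inequality gives (4).

For the last assertion, let constants depend on $\theta_0$. The coefficients $(f,h)$ are polynomial in $\theta$ and vanish at $\theta_0$. By the polynomial bound in Step 2 of Lemma 4, there is $A'$ such that, on $\mathcal E$ and for large $T$,

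$$|\theta-\theta_0|\le T^{-A'}\quad\Longrightarrow\quad\operatorname{tr}\mathbf S+\|\Omega-I\|\le1/T.$$

The first line of (20) then gives $D_T(\theta)\le C$ on this ball. Hence $B_T\le C+\alpha A'\log T$ with probability tending to one. ∎

### A.6 Propositions 1 and 2

**Proof of Proposition 1.** The partial sums are $y_1+\dots+y_t=t\mu+e_t$. Therefore

$$P_\mu(\cdot|\mathbf y)=N\{(T+1)\mu-T\bar y,\,1\}.$$

The exact posterior is that of a Gaussian regression on $t$, truncated to $[-1,1]$. It concentrates at rate $T^{-3/2}$, so $P_{\mathbf y}$ merges with $F_{\mathbf y}$.

Since $\bar y=\mu+e_T/T$, the ABC posterior is the law of $\bar y+Z/T+\varepsilon_TU$ conditioned to lie in $[-1,1]$. Here $Z$ is standard normal and $U$ is independent and uniform on $[-1,1]$. This posterior is consistent, and the conditioning event has probability tending to one.

Up to $o_{\mathbb P}(1)$ in total variation, $G_{\mathbf y}$ is thus a convolution of some law with $N(0,2)$. Such a convolution has density at most $(4\pi)^{-1/2}$. It gives mass less than $0.452$ to the interval of length $1.6$ centred at the true conditional mean, whereas $F_{\mathbf y}$ gives that interval more than $0.576$. ∎

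**Proof of Proposition 2.** Markov's inequality gives $-B_T\le\log T$ with probability at least $1-1/T$. On that event,

$$\Delta_T\le\mathrm{KL}(Q_T\|\Pi)+\int D_T\,dQ_T+\log T. \tag{21}$$

In both cases $P_{\mathbf y}$ merges with $F_{\mathbf y}$, by Corollary 1 or Theorem 2.

*Part (i).* Let $Q_T$ be uniform on $[1/2+\delta,1/2+2\delta]$. By (21) and the law of large numbers, $\Delta_T\le cT$ with probability tending to one, if $\delta$ is small enough. The forecast probability is $1/2+3\delta/2$.

*Part (ii).* Put $v=c/\log T$, $\delta=T^{-1/2}$ and $\varrho=1-\delta$. For $1\le i\le T^{1/9}$, consider

$$b^{(i)}(z)=1-2\varrho\cos(\omega_i)z+\varrho^2z^2,\qquad \omega_i=\frac\pi2-\sqrt{v\delta}-iT^{-3/8}.$$

These polynomials are invertible and converge uniformly to $b_0=1+z^2$. Also $\cot\omega_i\sim\sqrt{v\delta}$, uniformly in $i$.

The error in the conditional mean is $d_t^{(i)}=\sum_{j=1}^{t-1}\psi_j^{(i)}\xi_{t-j}$, where $\psi^{(i)}$ is the coefficient sequence of $b_0/b^{(i)}-1$. Explicitly,

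$$\psi_j^{(i)}=2\cot(\omega_i)\varrho^j\sin(j\omega_i)+O(\delta\varrho^j).$$

Summing geometric series shows that $\sum_{j\le T}\varrho^{2j}\sin(j\omega_i)\sin(j\omega_{i'})$ is $\{1+o(1)\}/(4\delta)$ for $i=i'$, and is $O(T^{3/8})$ otherwise. The remainder in $\psi^{(i)}$ has squared norm $O(\delta)=o(v)$.

The centred Gaussian variables $d_{T+1}^{(i)}$ therefore have variances $v\{1+o(1)\}$ and correlations $o(1)$, uniformly. By Slepian's comparison with an equicorrelated Gaussian vector, with probability tending to one,

$$\max_id_{T+1}^{(i)}\ge\sqrt{v(\log T)/5}=\sqrt{c/5},$$

because $1/5<2/9$.

Next, $D_T=\sum_{t\le T}\xi_td_t^{(i)}+S_i/2$, where $S_i=\sum_{t\le T}(d_t^{(i)})^2$. We have

$$\mathbb ES_i\le Tv\{1+o(1)\},\qquad \operatorname{Var}S_i\le2\Big(\sum_j|\psi_j^{(i)}|\Big)^2\,\mathbb ES_i=O(T^{3/2}v^2).$$

The cross term has mean zero and variance $\mathbb ES_i$. Chebyshev's inequality and a union bound over the $T^{1/9}$ candidates show that all their deficits are at most $0.7\,Tv$, with probability tending to one.

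Let $Q_T$ be uniform on the disc of radius $T^{-10}$ about the candidate that maximizes $d_{T+1}^{(i)}$. For large $T$ this disc lies in the invertibility triangle, and $Q_T$ is consistent.

The $j$th coefficient of $1/(b\tilde b)$ is at most $(j+1)^3$ in absolute value for $b,\tilde b$ in the triangle. So on $\{\max_{t\le T}|\xi_t|\le T\}$, each $d_t$ with $t\le T+1$ varies by $O(T^{-5})$ over the disc. The deficit and the forecast therefore vary by $o_{\mathbb P}(1)$.

Finally, $\mathrm{KL}(Q_T\|\Pi)=O(\log T)$. By (21), $\Delta_T\le Tv=cT/\log T$ with probability tending to one. At the same time,

$$\rho_{TV}\{P_{\mathbf y},G_{\mathbf y}\}\ge\rho_{TV}\{N(0,1),N(\sqrt{c/5},1)\}-o_{\mathbb P}(1).\qquad∎$$
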